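# Which imperfect recall games can be simplified? A dichotomy for partially nested structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every one-player game without absentmindedness is equivalent to a game with A-loss recall, but the equivalent game may be exponentially larger. We ask which game structures force this blow-up. We introduce a parameter called *switch-width*. For every $\varepsilon>0$ there is a constant $c$ such that a non-absentminded structure with $n$ nodes and switch-width at most $k$ can be transformed, in time $2^{c(k+1)^cn^\varepsilon}$, into a perfect information structure that is equivalent to it for all payoffs.

We prove a converse for partially nested structures with at least four actions at each information set. There, switch-width $k$ forces every equivalent A-loss recall structure, and every linear extended formulation, to have size $2^{k^{\Omega(1)}}$. It also lets the payoffs encode NP-hard instances of size $k^{\Omega(1)}$. A class of such structures can therefore be simplified in subexponential size exactly when its switch-width is $n^{o(1)}$. Under a circuit hardness assumption for 3SAT, the same condition characterizes solvability in subexponential time. The depth and the number of agents are unrestricted, and the class need not be closed under any operation.

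## 1 Introduction

Extensive-form games are a basic model of sequential decision making. When the players remember their own past, zero-sum games can be solved in polynomial time [13, 18]. Many settings lack this property. For instance, a team whose members cannot communicate acts as a single player with *imperfect recall*. Finding an optimal strategy is then NP-hard, even without an opponent [13].

The usual response is to restrict the *game structure*, meaning the tree and its information sets, while leaving the payoffs free. A-loss recall [12] and triangle-freeness [8] give polynomial-time algorithms. Tree decompositions [20] and the team belief DAG [19, 3] give algorithms that are exponential in a measure of unshared information. Gimbert, Paul and Srivathsan [10] showed that every structure without absentmindedness is *spanned* by one with A-loss recall, and gave a family whose spans are exponentially large. These results provide sufficient conditions and worst-case lower bounds. They do not say whether a given structure on which the methods fail is actually hard.

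For graphical models, the corresponding question is answered by treewidth [4]. The same answer holds for binary polynomial optimization of small rank, provided all pairwise terms are present or the reduction may choose the signs of literals [7]. Treewidth does not answer it for games. An action determines which later decisions exist, and a structure of large treewidth can be easy.

We answer the question, at the subexponential scale, for *partially nested* structures with at least four actions at each information set. Partial nestedness is a finite-game version of a classical condition of Ho and Chu [11]: whether a decision is reached depends only on chance and on the actions remembered at that decision. It covers perfect recall, static teams, and teams of any horizon whose agents do not influence each other's observations.

*Contributions.*

1. We define switch-width and show that, when it is small, any non-absentminded structure can be simplified into a perfect information structure of subexponential size (Theorem 11). This is the main technical result.
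2. For partially nested structures with at least four actions everywhere, we show that large switch-width rules out small simplifications and small linear programs, and makes the structure computationally hard (Theorem 7). Together, the two theorems give a dichotomy for every class of such structures (Corollary 12).

Our simplifications may introduce new information sets, so they are more general than the spans of [10]. The dichotomy separates time $2^{n^{o(1)}}$ from time $2^{n^{\Omega(1)}}$. It does not characterize polynomial time.

Alternating between fixing actions and separating components is the recursion behind spans [10] and AND/OR search [6]. The use of flows in structural classifications follows Marx [15]. The new step is to fix long lists of actions that have short descriptions, and to prove that such lists suffice when switch-width is small.

*Organization of the document.* Section 2 gives a running example and Section 3 the background. Section 4 defines switch-width and states the lower bounds. Section 5 presents the simplification and the dichotomy, and Section 6 treats two players. Full proofs are in the appendix.

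## 2 An example

The *corridor game* has $\ell$ agents, one per room. Chance selects two neighbouring rooms and a number $i\in\{1,\dots,w\}$. The two selected agents move in turn without seeing each other. Agent $j$ first chooses an action $a$ at her *door* $H_j$, knowing nothing. If $a$ is an *opening* action, she then learns $i$ and moves again at the *desk* $D_{j,a,i}$. Doors and desks are the information sets, and each has four actions. We consider two versions.

**I.** Each door has one opening action.

**II.** Each door has two opening actions.

In both versions, the graph joining information sets that lie on a common play has a $K_{\ell,w}$ minor. On the other hand, fix any doors and keep only the decisions that are immediately available, namely the unfixed doors and the opened desks. In both versions the resulting graph is series-parallel.

Version **I** is easy. The team announces the maximal run of opened doors around the middle room, together with the actions at the closed doors bounding it. There are only $O(\ell^2)$ announcements, although one announcement may fix many doors. What remains is a left part, a right part and $w$ independent chains of desks. Recursion gives a perfect information game of size $n^{O(\log n)}$.

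Version **II** is NP-hard. Penalties can force every door to be opened, and the choice of opening action is then a bit $z_j$. Further penalties force all opened desks numbered $i$ to carry a common bit $b_i$. The remaining payoffs can express any combination of $z_j$, $b_i$ and $z_jb_i$, which suffices to encode Max-Cut.

The difference is that in version **II** the bits $b_i$ can cross a room in two ways. Switch-width measures this phenomenon.

Version **I** resembles a graph construction of Pohoata [17]. Hardness without an evident grid, as in version **II**, also occurs for independent sets in graphs [2].

## 3 Background and notations

We use the model of [10]. Until Section 6 there is one player. A *game structure* $\mathcal T$ is a tree with $n\ge2$ nodes, whose internal nodes belong to chance or to the player. The player's nodes are partitioned into information sets $I$, with pairwise disjoint action sets $\mathrm{Act}(I)$. A *game* on $\mathcal T$ adds chance probabilities and payoffs. All structures are non-absentminded: no path meets an information set twice.

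The *history* $\mathrm{hist}(v)$ is the set of actions on the path to $v$. A leaf *contains* $I$ if its path meets $I$. A set of leaves contains $I$ if one of its members does. Two information sets are *adjacent* if some leaf contains both. A collection of information sets is *connected* if it is connected under adjacency. It is *connected through* a set $C$ of leaves if the adjacencies given by $C$ suffice.

A pure strategy $x$ is a set consisting of one action from each information set. Its *realization vector* has $y_t=1$ if $\mathrm{hist}(t)\subseteq x$, and $y_t=0$ otherwise, for each leaf $t$. Let $P(\mathcal T)$ be the convex hull of these vectors. Solving games on $\mathcal T$ amounts to maximizing arbitrary linear functions over $P(\mathcal T)$. An *extended formulation* of size $s$ is a polyhedron with $s$ inequalities that maps linearly onto $P(\mathcal T)$.

**Definition 1 (Simulation).** A structure $\mathcal T'$ *simulates* $\mathcal T$ if a linear map sends the realization vectors of $\mathcal T'$ onto those of $\mathcal T$.

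Every game on $\mathcal T$ then becomes a game on $\mathcal T'$ with the same value. A structure has *A-loss recall* if any two different action sequences leading to one information set first differ by taking different actions at a common information set. An A-loss recall span [10] is a simulation with A-loss recall that reuses the information sets of $\mathcal T$.

**Memory.** Let $\mathrm{mem}(I)=\bigcap_{v\in I}\mathrm{hist}(v)$. We call $J$ a *predecessor* of $I$, written $J\prec I$, if $\mathrm{mem}(I)$ has an action of $J$. In that case $\mathrm{mem}(J)\subseteq\mathrm{mem}(I)$, and every leaf containing $I$ contains $J$. The relation $\prec$ is a strict partial order. We say that $I$ is *active* under $x$ if $\mathrm{mem}(I)\subseteq x$.

**Definition 2 (Partially nested).** A *scenario* selects one edge at each chance node. It is *nested* if every information set that can be visited in the scenario is visited, in that scenario, by every pure strategy under which it is active. A structure is *partially nested* if every leaf can be reached in some nested scenario.

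Both corridor games are partially nested. We use the property only through the following lemma.

**Lemma 3.** *Let $\mathcal T$ be partially nested, let $I,J$ be equal or adjacent, and let $a\in\mathrm{Act}(I)$ and $b\in\mathrm{Act}(J)$. The indicator of "$I$ and $J$ are active and $a,b\in x$" is a sum of coordinates of the realization vector of $x$.*

**Configurations.** As in event structures [16], a *configuration* is a set $\rho$ of actions, at most one per information set, that includes $\mathrm{mem}(I)$ whenever it has an action of $I$. Under $\rho$, an information set $I$ is

- *fixed* if $\rho$ has an action of $I$;
- *open* if it is not fixed and $\rho\cup\mathrm{mem}(I)$ has at most one action per information set;
- *ready* if it is open and $\mathrm{mem}(I)\subseteq\rho$.

Two leaves are *linked* under $\rho$ if they contain a common open information set. This defines *$\rho$-connected* sets of leaves and the *$\rho$-components* of a set of leaves. Let $V_\rho(C)$ be the collection of open information sets contained in $C$. A *local extension* of $\rho$ in $C$ is a configuration obtained by adding actions at members of $V_\rho(C)$.

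The following facts are immediate, and we use them freely.

- Intersections of configurations are configurations. So are unions of configurations contained in one strategy.
- If $\rho\subseteq\rho'$, then every $\rho'$-open information set is $\rho$-open. If $\rho\subseteq x$, then ready information sets are active, and active ones are fixed or open.
- Each predecessor of an open $I$ is either open or fixed as in $\mathrm{mem}(I)$. Some $J\preceq I$ is ready. Hence the ready information sets of a $\rho$-connected set $C$ are connected through $C$.
- *Locality.* If $C,D$ are different $\rho$-components of a set of leaves, then $D$ contains no member of $V_\rho(C)$. Local extensions in different components can thus be made independently.

**Separators.** Consider a graph with positive node costs. A *$\theta$-routing* is a random path, possibly a single node, whose two ends are independent and identically distributed, and which visits each node $v$ with probability at most $\theta\cdot\mathrm{cost}(v)$. We need the following standard forms of the approximate max-flow min-cut theorem for node capacities. Both follow by repeatedly removing a sparse cut from an overweight component.

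**Theorem 4 ([14, 9]).** *There is a constant $c_0$ with the following properties. Take a graph with $N\ge2$ nodes, positive node costs, and nonnegative node weights of total at most $m$.*

*(a) If there is no $\theta$-routing, then removing some set of cost at most $c_0(\log N)/\theta$ leaves components of weight at most $m/4$.*

*(b) If removing some set of cost $s$ leaves components of weight at most $m/2$, then one can find in polynomial time a set of cost at most $c_0s\log N$ whose removal leaves components of weight at most $3m/4$.*

## 4 Switch-width

A *wiring* $(\rho;U_1,\dots,U_p)$ consists of a configuration and pairwise disjoint connected collections of ready information sets, called *wires*. The *role* of an information set in a wiring is the action that fixes it, or the index of its wire, or "unused".

**Definition 5 (Switch-width).** A *board* consists of pairwise disjoint nonempty collections $W_1,\dots,W_s$ of information sets, called *switches*, and a wiring $(\rho^z;U_1^z,\dots,U_p^z)$ for each $z\in\{0,1\}^s$. With $\sigma=\rho^{0\cdots0}\cap\rho^{1\cdots1}$, we require:

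1. Each $W_j$ is connected, its members are $\sigma$-open, and it includes their $\sigma$-open predecessors.
2. The role of a member of $W_j$ depends only on $z_j$. All other roles are independent of $z$.
3. Each wire $i$ has a *pin*, that is, an information set belonging to $U_i^z$ for all $z$.

The *graph* of the board has the wires and switches as vertices. Two wires are joined if they have adjacent pins. A wire is joined to a switch if it has a pin in that switch. The *switch-width* $\mathrm{sw}(\mathcal T)$ is the largest treewidth of the graph of a board.

In version **II**, let the opened desks numbered $i$ form wire $i$. Group the rooms in consecutive triples, and fix an opening action at the two outer doors of each triple. The open information sets of a triple form a switch, whose two settings are the opening actions of the middle door. The graph of this board contains $K_{w,\lfloor\ell/3\rfloor}$.

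For a graph $G$, let $\mathrm{COR}(G)$ be the convex hull of the vectors $((b_v)_v,(b_ub_v)_{uv\in E(G)})$ with $b\in\{0,1\}^{V(G)}$.

**Proposition 6.** *Let $\mathcal T$ be partially nested, with at least four actions at each information set. If $G$ is the graph of a board, then $\mathrm{COR}(G)$ is a linear image of a face of $P(\mathcal T)$. The face is obtained by setting some coordinates to zero, and the map has coefficients in $\{0,1\}$.*

**Theorem 7.** *There is a constant $\delta>0$ such that the following holds. Let $\mathcal T$ be partially nested, with at least four actions at each information set, and let $k=\mathrm{sw}(\mathcal T)$ be sufficiently large.*

*(a) Every extended formulation of $P(\mathcal T)$, and every A-loss recall structure that simulates $\mathcal T$, has size at least $2^{k^\delta}$.*

*(b) Maximum independent set on planar graphs with at most $k^\delta$ vertices reduces to solving a game on $\mathcal T$. The reduction takes time polynomial in $n$, given polynomial advice that depends only on $\mathcal T$.*

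Small switch-width has the following elementary consequences. Let $G_\rho$ be the adjacency graph on the $\rho$-ready information sets.

**Lemma 8.** *Let $\mathrm{sw}(\mathcal T)\le k$ and let $\rho$ be a configuration.*

*(a) The graph $G_\rho$ has treewidth at most $k$.*

*(b) A leaf contains at most $k+1$ pairwise incomparable information sets that are active under a given strategy. In particular, it contains at most $k+1$ ready ones.*

*(c) Each $\rho$-connected set $Q$ of leaves can be assigned a collection $\mathrm{top}(Q)$ of at most $k+1$ ready information sets with the following property. If $Q$ and $Q'$ contain a common open information set, then $Q$ contains a member of $\mathrm{top}(Q')$ or $Q'$ contains a member of $\mathrm{top}(Q)$.*

## 5 Splitting

In this section $\mathcal T$ is any structure with $\mathrm{sw}(\mathcal T)\le k$. It need not be partially nested. We seek a small family of configurations such that every strategy extends one of them, and each of them breaks the leaves into smaller components. Version **I** shows that these configurations may have to be long, so we need short names for them.

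**Forced actions.** A *request* is a tuple $(Y_0,Y_1,\dots,Y_\ell)$ of disjoint collections of information sets, with $Y_1,\dots,Y_\ell$ nonempty. A *solution* in $(\rho,C)$ consists of:

- a local extension $\rho'$ of $\rho$ in $C$ that includes, for each $I\in Y_0$, the actions of $\mathrm{mem}(I)$ at members of $V_\rho(C)$;
- disjoint collections $U_1,\dots,U_\ell\subseteq V_\rho(C)$ of $\rho'$-ready information sets, where $U_j\supseteq Y_j$ is connected through $C$.

An action is *forced* if it belongs to the configuration of every solution. In version **I**, asking to connect desk $1$ of two distant rooms, and disjointly desk $2$ of the same rooms, forces every door between them to be opened.

**Parameters.** Fix $\varepsilon\in(0,1)$ and put $\alpha=\varepsilon/4$. Let $d$ be a sufficiently large integer depending only on $\varepsilon$. Put $h=\lfloor\log_{4/3}n\rfloor+1$. Let $c_1\ge1$ be an integer constant such that $c_0\log((h+2)n)\le c_1h$. Define

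$$\Lambda=2^{16}(k+1)^3,\qquad g=(hn)^{1/d},\qquad \theta=\frac1{5gh\Lambda^{d+1}},\qquad K_0=\lceil c_1h/\theta\rceil,\qquad K=2c_1h^2K_0,$$

$$L=(3K^2)^{1/\alpha},\qquad R=K(3Lh)^{1/\alpha},\qquad r=LhR,\qquad q=\lceil20(k+1)r\rceil .$$

A *hint* is a list of at most $q$ requests, each mentioning at most $q$ information sets. *Applying* it to $C$ adds all the actions forced by these requests.

**The algorithm.** The following procedure is nondeterministic. A run aborts if a request has no solution, or if the added actions do not give a local extension.

> **Algorithm 1: $\mathrm{Split}(\rho,E,w)$**
>
> **Input:** a configuration $\rho$, a set $E$ of $m$ leaves, and a number $w\ge1$.
>
> **Output:** a local extension of $\rho$ in $E$, and a *cut* of at most $w$ leaves whose removal from $E$ leaves components of size at most $3m/4$.
>
> 0. If $m\le w$, return $\rho$ and the cut $E$. Otherwise put $u=\max(1,w/K)$. Each step below extends the current configuration.
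> 1. Start with $Z=\emptyset$. While $E\setminus Z$ has a component $C$ with more than $m/L$ leaves, call $\mathrm{Split}(\cdot,C,Ru)$ and add its cut to $Z$.
> 2. Guess at most $(k+1)r$ actions. Add them, together with the memories of their information sets.
> 3. Start with $Z'=Z$. Guess a sequence of operations, each on a component $C$ of $E\setminus Z'$. At most $K$ operations call $\mathrm{Split}(\cdot,C,u)$ and add its cut to $Z'$. At most $(K+1)(k+1)r^2$ operations apply a hint to $C$.
> 4. Discard $Z'$. Use Theorem 4(b) to look for a set $Z^*$ of at most $Ku$ leaves such that all components of $E\setminus Z^*$ have size at most $3m/4$. Abort if none is found.
> 5. If $w\ge K$, return the cut $Z^*$. Otherwise guess at most $(k+1)K$ actions and add them with their memories. If $Z^*$ now contains no open information set, return the empty cut. If it still contains one, abort.

Step 4 works in the incidence graph of the leaves of $E$ and the open information sets. Leaves have cost and weight $1$. Information sets have weight $0$ and prohibitive cost.

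Every run that does not abort meets the output specification. The difficulty is to show that there are enough such runs.

**Proposition 9.** *For every pure strategy $x\supseteq\rho$, some run of $\mathrm{Split}(\rho,E,w)$ returns a configuration contained in $x$.*

*Proof sketch.* Step 1 produces small components at the price of a large cut $Z$. Imagine splitting these components all the way down, and applying hints whenever they substantially reduce contact with $Z$. Form a graph joining each leaf of $Z$ to the components it touches, at all levels of this hierarchy.

If this graph has a cheap separator, only a few of the imagined splits are needed, and Step 4 succeeds. Otherwise it has a routing. Sampling the routing gives a few wires that cross many components. Since no hint helps any further, many of these components can be crossed in a second way. They are then the switches of a board of treewidth greater than $k$. ∎

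**Proposition 10.** *A run of $\mathrm{Split}$ guesses at most $c(k+1)^ch^cn^{3\alpha}$ bits, where $c$ depends only on $\varepsilon$.*

Now let the player choose a run, let chance choose a resulting component, and repeat. This gives the main theorem.

**Theorem 11.** *For every $\varepsilon>0$ there is a constant $c$ with the following property. Given a non-absentminded structure $\mathcal T$ with $n$ nodes and an integer $k\ge\mathrm{sw}(\mathcal T)$, one can compute in time $2^{c(k+1)^cn^\varepsilon}$ a perfect information structure that simulates $\mathcal T$, together with the linear map.*

**Efficiently solvable classes.** Let (H) be the hypothesis that, for some $\eta>0$ and all large $N$, 3SAT on inputs of length $N$ requires circuits of size $2^{N^\eta}$.

**Corollary 12 (Dichotomy).** *Let $\mathcal C$ be any class of partially nested structures with at least four actions at each information set. The following are equivalent.*

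1. *The switch-width of the structures in $\mathcal C$ is at most $n^{o(1)}$.*
2. *They have perfect information simulations of size $2^{n^{o(1)}}$.*
3. *They have A-loss recall simulations of size $2^{n^{o(1)}}$.*
4. *Their polytopes have extended formulations of size $2^{n^{o(1)}}$.*

*These conditions imply the next one, and are equivalent to it under (H).*

5. *For every $\varepsilon>0$, games on $\mathcal C$ can be solved in time $2^{O(n^\varepsilon)}$ times a polynomial in the input length.*

## 6 Two-player games

For a two-player structure, let $\mathcal T_{\mathsf{Min}}$ be obtained by turning the nodes of $\mathsf{Max}$ into chance nodes. Define $\mathcal T_{\mathsf{Max}}$ symmetrically.

**Corollary 13.** *For every $\varepsilon>0$ there is a constant $c$ such that, given $k$, the following values of a zero-sum game without absentmindedness can be computed in time $2^{c(k+1)^cn^\varepsilon}$ times a polynomial in the input length:*

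*(a) the behavioral maxmin value, if $\mathsf{Max}$ has perfect recall and $\mathrm{sw}(\mathcal T_{\mathsf{Min}})\le k$;*

*(b) the value in mixed strategies, if both $\mathcal T_{\mathsf{Max}}$ and $\mathcal T_{\mathsf{Min}}$ have switch-width at most $k$.*

## 7 Conclusion

For partially nested structures with at least four actions everywhere, switch-width determines whether subexponential simplification is possible. At this scale, linear programs can do no more than simplification. Under (H), neither can any other algorithm.

Three questions remain open. Can the factor $n^\varepsilon$ be made polylogarithmic? Can the simulation always be chosen to be a span? Does Theorem 7 hold with two actions?

Beyond partial nestedness, other sources of tractability appear. For example, let chance select an incident vertex and edge of a bipartite graph, and let the edge move only if the vertex chooses "continue" rather than "stop". Optimizing the edge moves leaves only nonpositive interactions between adjacent vertices, so every such game reduces to minimum cut. A classification of all structures will have to account for this.

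# Appendix

## A Switch-width

**Proof of Lemma 3.** Take a leaf containing $I$ and $J$, and a nested scenario in which it can be reached. In this scenario $x$ reaches exactly one leaf. It visits $I$ exactly when $I$ is active, and likewise for $J$. Sum $y_t$ over the leaves of the scenario whose histories include $a$ and $b$. ∎

**Proof of Proposition 6.** For each $I\in W_j$ and each *mode* $e\in\{0,1\}$, mark actions of $I$ according to its role when $z_j=e$:

- if $I$ is fixed, mark the action fixing it;
- if $I$ is on wire $i$, mark two *data actions*, labelled $(i,0)$ and $(i,1)$;
- if $I$ is unused, mark one action.

If $I$ is fixed in both modes, the two actions differ, because $I$ is $\sigma$-open. Since $I$ has at least four actions, we can choose the marks so that no action has both modes. Also give two data actions to each wire member outside the switches.

Impose the following rules on $x$.

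- (R1) An active information set that is fixed in $\sigma$ plays its action in $\sigma$.
- (R2) Active members of $W_j$ play marked actions, and adjacent active members use the same mode.
- (R3) Active wire members outside the switches play data actions.
- (R4) Adjacent active information sets never play actions labelled $(i,0)$ and $(i,1)$.

By Lemma 3, the rules hold exactly when certain coordinates $y_t$ vanish. They therefore define a face.

Suppose $x$ obeys the rules. Induction along $\prec$ and (R1) give $\sigma\subseteq x$. So the $\sigma$-ready members of $W_j$ are active. They are connected, because replacing the members of a path in $W_j$ by ready predecessors preserves adjacency or equality. By (R2) they use a common mode $z_j$. Every other active member of $W_j$ is adjacent to a $\sigma$-ready predecessor in $W_j$, so it also uses mode $z_j$.

A second induction along $\prec$ now gives $\rho^z\subseteq x$. All members of $U_i^z$ are therefore active and play data actions. By connectivity and (R4), they carry a common bit $b_i$.

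Conversely, every pair $(z,b)$ occurs. Play $\sigma$, use actions of mode $z_j$ throughout $W_j$, and play $(i,b_i)$ on $U_i^z$.

Finally, each coordinate of $\mathrm{COR}(G)$ is a sum of indicators of disjoint events covered by Lemma 3, and one scenario serves for all the events in that sum. The bit $b_i$ is read at a pin, and $z_j$ at a $\sigma$-ready member of $W_j$. The product $b_ib_{i'}$ is read at two adjacent pins. The product $b_iz_j$ is read at a pin in $W_j$, whose action shows both the bit and the mode. ∎

**Proof of Theorem 7.** Let $G$ be the graph of a board, with treewidth $k$. By [5], it has a grid minor of side $k^{\Omega(1)}$.

(a) By [1], a grid minor of side $s$ forces extended formulations of $\mathrm{COR}(G)$ to have size $2^{\Omega(s)}$. Passing to a face or a linear image does not increase this size. Proposition 6 thus gives the bound for $P(\mathcal T)$.

Suppose $\mathcal T'$ has A-loss recall. Splitting its information sets according to action sequences gives a perfect recall structure with the same realization vectors [12]. Its sequence form [18] has at most as many inequalities as $\mathcal T'$ has nodes. If $\mathcal T'$ simulates $\mathcal T$, this is an extended formulation of $P(\mathcal T)$.

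(b) The advice gives the face, the linear map and the grid minor. A planar graph $H$ with $N$ vertices can be embedded in polynomial time as a minor of a grid of side $O(N)$, and hence of $G$. Large penalties on $b_u+b_v-2b_ub_v$ make $b$ constant on each branch set. Reward each selected vertex of $H$ by $1$, and charge $2$ for each edge of $H$ with both ends selected. The optimum is the independence number of $H$.

Pull this objective back to $P(\mathcal T)$, and put a polynomially large penalty on the coordinates defining the face. Use uniform chance probabilities, and divide each leaf coefficient by the chance probability of that leaf to obtain its payoff. ∎

**Proof of Lemma 8.** (a) The graph $G_\rho$ is the graph of a board with no switches and singleton wires.

(b) The union of their memories is a configuration under which they are all ready. They form a clique, so (a) applies.

(c) Root a tree decomposition of $G_\rho$ of width at most $k$. The bags that meet the ready information sets of $Q$ form a subtree. Let $\mathrm{top}(Q)$ be its highest bag, or $\emptyset$ if the subtree is empty. If $Q$ and $Q'$ share an open information set, they share a ready one, so their subtrees intersect. The root of one subtree then belongs to the other. ∎

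## B Splitting

We first bound Step 1. Its calls come in at most $h$ generations, since sizes shrink by a factor $3/4$. Each generation has at most $L$ calls. So Step 1 makes at most $Lh$ calls, and

$$|Z|\le ru. \tag{1}$$

Every recursive call either has at most $m/L$ leaves, or has at most $m$ leaves and threshold $Ru\ge2w$. The recursion is therefore well founded.

### B.1 Proof of Proposition 9

We use induction along the recursion, and may assume $m>w$. Perform Step 1 with runs that stay inside $x$.

Consider the active open information sets contained in more than $u$ leaves of $Z$. By (1) and Lemma 8(b), at most $(k+1)r$ of them are maximal under $\prec$. In Step 2, guess the actions of $x$ at these maximal ones. This fixes all the information sets under consideration. Every information set $I$ that is still open has a ready $J\preceq I$. Hence, from now on,

$$\text{each open information set is contained in at most $u$ leaves of $Z$.} \tag{2}$$

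**Stable components.** For a component $C$ arising below, write $V(C)$ for its open information sets at the time it is created. Let $\partial C$ be the set of leaves of $Z$ that contain a member of $V(C)$.

A hint is *useful* for $C$ if applying it stays inside $x$, and every resulting component $C'$ of $C$ satisfies $|\partial C'|\le|\partial C|-u$. Call $C$ *stable* if it has no useful hint. To *stabilize* a family of components, apply useful hints until all components are stable.

This takes at most $(k+1)r^2$ hints. Indeed, by (1) there are at most $r$ generations of hints. Within one generation, a leaf of $Z$ lies in $\partial C$ for at most $k+1$ components, since each supplies a different ready information set of that leaf. So at most $(k+1)r$ components of a generation have $|\partial C|\ge u$.

**The forest of blocks.** Stabilize the components of $E\setminus Z$, and call the results *root blocks*. To *expand* a block $C$, take a fixed run of $\mathrm{Split}(\cdot,C,u)$ that stays inside $x$, remove its cut, and stabilize the remaining components. These are the *children* of $C$.

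For the analysis, expand all blocks. This gives a forest with at most $h$ levels and at most $hn$ blocks. All blocks are stable. By locality:

- (F1) If $D$ is a descendant of $C$, then $D\subseteq C$, $V(D)\subseteq V(C)$ and $\partial D\subseteq\partial C$. Expanding $C$ or its descendants adds actions only at members of $V(C)$.
- (F2) If $C$ and $D$ are incomparable in the forest, then $D$ contains no member of $V(C)$.

For a set $S$ of blocks that is closed under ancestors, let $\rho_S\subseteq x$ be the configuration obtained by expanding exactly $S$. The *front* of $S$ consists of the highest blocks outside $S$. Every front block $D$ is $\rho_S$-connected and has $V_{\rho_S}(D)=V(D)$.

Runs and hints on a block depend only on the information sets that it contains. So Step 3 can produce $\rho_S$ whenever $|S|\le K$.

Call an information set *loose* if it is ready after all blocks have been expanded. Define a bipartite graph $\Gamma$, with $Z$ on one side and the blocks and loose information sets on the other. Join a block $C$ to $\partial C$, and a loose information set to the leaves of $Z$ containing it. Leaves have cost $1/u$, and all other nodes have cost $1$.

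**Lemma 14.** *The graph $\Gamma$ has no $\theta$-routing.*

We prove this in B.2, and first finish the proposition. Give weight $1$ to each leaf of $Z$, weight $|C|$ to each root block $C$, and weight $0$ to all other nodes. By Theorem 4(a), there is a set $X$ of cost at most $K_0$ whose removal leaves components of weight at most $m/4$.

Let $S$ consist of the blocks in $X$ and their ancestors. Then $|S|\le hK_0\le K$, so we let Step 3 produce $\rho_S$. Let $Z''$ consist of the leaves in $X$, the neighbours of the loose information sets in $X$, and the cuts made when expanding $S$. By (2),

$$|Z''|\le K_0u+hK_0u\le2hK_0u.$$

Map each leaf of $E\setminus Z''$ to itself if it is in $Z$, and to its front block otherwise. The image is a node of $\Gamma-X$. Suppose two such leaves share a $\rho_S$-ready information set $I$.

- If $I\in V(D)$ for a front block $D$, then each image is $D$ or a neighbour of $D$.
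- Otherwise both leaves are in $Z$. By (F1), $I$ is never fixed later, so it is loose. It is not in $X$, since the two leaves are not in $Z''$.

Thus each $\rho_S$-component of $E\setminus Z''$ maps into one component of $\Gamma-X$. The only leaves not counted by the weights lie in expanded root blocks, of which there are at most $K_0$. Each component therefore has at most $m/4+K_0m/L\le m/2$ leaves.

By Theorem 4(b), Step 4 finds a set $Z^*$ of size at most $c_1h\cdot2hK_0u=Ku$. If Step 5 requires guesses, take the actions of $x$ at the maximal active information sets of each leaf of $Z^*$. Lemma 8(b) bounds their number, and no open information set remains in those leaves. ∎

### B.2 Proof of Lemma 14

Suppose $P$ is a $\theta$-routing. By (2), for every information set $I$ that is open after Step 2,

$$\Pr[\text{some leaf on $P$ contains }I]\le\theta. \tag{3}$$

**Step 1: traces and strands.** The *load* of a block $C$ is $\Pr[P\text{ meets }\partial C]$. For $\theta\le\gamma\le1/\Lambda$, let $S_\gamma$ be the set of blocks with load at least $\gamma$. By (F1), it is closed under ancestors.

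The *trace* of $P$ for $S=S_\gamma$ consists of the leaves on $P$, together with all leaves of the front blocks $D$ such that $P$ meets $\partial D$. Its $\rho_S$-components are called *strands*. We record three facts.

*(i) Each $\rho_S$-open information set $I$ is contained in the trace with probability at most $\gamma$.*

If $I\in V(D)$ for a front block $D$, this event implies that $P$ meets $\partial D$, and $D$ has load less than $\gamma$. Otherwise use (3).

*(ii) The expected number of strands is at most $1+\theta|S|$.*

Two consecutive leaves on $P$ lie in the same strand unless the node between them is in $S$. Indeed, a loose information set is $\rho_S$-open, and a block outside $S$ is a front block or a descendant of one. Also, each front block in the trace is linked to a leaf on $P$. So there are at most $1+|P\cap S|$ strands.

*(iii) We have $|S|\ge1/(4\theta)$.*

Assign to each node $v$ of $\Gamma-S$, where possible, a $\rho_S$-ready information set $f(v)$. For a leaf, take one that it contains. For a loose $v$, take $f(v)\preceq v$. For a block, take one contained in the front block at or above it.

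If $P$ has at least two nodes and avoids $S$, then its trace is connected and contains the images of both ends. By Lemma 8(a), some bag of at most $k+1$ vertices separates $G_{\rho_S}$ into components, each of which receives the image of a random end with probability at most $1/2$. The two independent images then lie in a common component with probability at most $1/2$. The path is a single node with probability at most $\theta$. Hence

$$1\le\theta+\theta|S|+(k+1)\gamma+\tfrac12 ,$$

which gives (iii).

**Step 2: many blocks and few strands.** The numbers $|S_{\Lambda^{-j}}|$ for $1\le j\le d+1$ are nondecreasing and lie between $1$ and $hn$. So for some $\gamma=\Lambda^{-j}$ with $j\le d$, and $\gamma'=\gamma/\Lambda$, we have $|S_{\gamma'}|\le g|S_\gamma|$.

From now on $S=S_{\gamma'}$, and fronts, traces and strands refer to this $S$. Let $\mathcal A$ be a largest set of blocks of $S_\gamma$ on a common level of the forest. By (ii) and (iii),

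$$\mathbb E[\text{number of strands}]\le1+\theta g|S_\gamma|\le5\theta gh|\mathcal A|\le\gamma'|\mathcal A|. \tag{4}$$

**Step 3: heavy information sets break up most blocks.** Call an information set *heavy* if the trace contains it with probability greater than $\gamma/(4(k+1))$. Predecessors of heavy information sets are heavy. By (i), no heavy information set is $\rho_S$-open.

For $C\in\mathcal A$, let $\sigma_C$ be the configuration obtained by expanding the proper ancestors of $C$. Let $\tau_C$ be obtained by adding the actions of $\rho_S$ at the heavy members of $V(C)$. This is a configuration.

No heavy member of $V(C)$ is $\tau_C$-open. Otherwise some heavy member would be $\tau_C$-ready. It would then be active and not fixed by $\rho_S$, hence $\rho_S$-open.

Call $C$ *intact* if some $\tau_C$-component $C'$ of $C$ has $\Pr[P\text{ meets }\partial C']\ge\gamma/2$. Otherwise call $C$ *broken*. We claim that at most half of $\mathcal A$ is intact.

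Let $S'$ be $S$ without the intact blocks and their descendants, and put

$$\rho^*=\rho_{S'}\cup\bigcup_{C\text{ intact}}\tau_C\ \subseteq\ \rho_S .$$

No $\rho^*$-ready information set is heavy. If it belongs to $V(C)$ for an intact $C$, then it is $\tau_C$-open. If it does not, then it is $\rho_S$-open by (F1).

The strands and the chosen components $C'$ are $\rho^*$-connected, so Lemma 8(c) applies to them under $\rho^*$. If $P$ meets $\partial C'$, then some strand $Q$ shares a $\rho^*$-open information set with $C'$. There are two possibilities.

- The trace contains a member of $\mathrm{top}(C')$. This has probability at most $\gamma/4$.
- The collection $\mathrm{top}(Q)$ meets $V(C)$. By (F2), one strand accounts in this way for at most $k+1$ blocks.

Taking expectations and using (4), the number $a$ of intact blocks satisfies

$$a\gamma/2\le a\gamma/4+(k+1)\gamma'|\mathcal A|.$$

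Thus $a\le4(k+1)|\mathcal A|/\Lambda\le|\mathcal A|/2$, as claimed.

Now let $C$ be broken, and let $C'$ be any $\tau_C$-component of it. Since $C$ has load at least $\gamma$, the path meets $\partial C\setminus\partial C'$ with probability at least $\gamma/2$. Each leaf is visited with probability at most $\theta/u$, so

$$|\partial C|-|\partial C'|\ge\frac{\gamma u}{2\theta}\ge u. \tag{5}$$

**Step 4: sampling wires.** A *sample* consists of $\lambda=640(k+1)^2/\gamma$ independent copies of $P$. Note that

$$\lambda\theta\le\lambda\gamma'\le\frac1{100(k+1)}.$$

Apply Lemma 8(c), now under $\rho_S$. *Keep* a strand $Q$ if it contains an open information set and the trace of no other sampled path contains a member of $\mathrm{top}(Q)$. Two kept strands share no open information set. For strands of one path this holds by definition, and for different paths it follows from Lemma 8(c). The ready information sets of the kept strands therefore form a wiring $(\rho_S;U_1,\dots,U_p)$.

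Call a sample *small* if it has at most $|\mathcal A|/4$ strands and its paths visit at most $20r$ leaves in total. By (4), (1) and Markov's inequality, this fails with probability at most $0.04+0.05$.

Let $I\in V(C)$ be heavy, where $C\in\mathcal A$. Say that the sample *serves* $I$ if it is small and at least $20(k+1)$ kept strands include a front block containing $I$. We show that this has probability at least $0.8$.

By (3), one trace includes a front block containing $I$ with probability at least

$$\frac{\gamma}{4(k+1)}-\theta\ge\frac{\gamma}{8(k+1)}.$$

The number of sampled paths with this property is binomial, with mean $\mu\ge80(k+1)$. By Chebyshev's inequality, it is below $\mu/2$ with probability at most $4/\mu\le0.05$.

For each such path, designate one suitable strand, as a function of that path alone. By (i) and independence, the strand is discarded with conditional probability at most $\lambda(k+1)\gamma'\le0.01$. So more than $\mu/4$ designated strands are discarded with probability at most $0.04$. The four failure probabilities sum to $0.18$, and $\mu/4\ge20(k+1)$. This proves the bound.

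Take $q$ independent samples. By Hoeffding's inequality, a given $I$ is served by at most half of them with probability at most $e^{-0.18q}<1/n$. We may therefore fix $q$ samples such that every such heavy $I$ is served by more than half of them.

**Step 5: stability gives second solutions.** Consider a small sample. A *contact* is a member of a wire that is contained in a leaf of $Z$ in the corresponding strand. By Lemma 8(b), there are at most $20r(k+1)\le q$ contacts. For $C\in\mathcal A$, a *segment* is a component of some $U_i\cap V(C)$ under adjacency through $C$.

Suppose a front block $D$ in a kept strand contains a member of $V(C)$. Since $C\in S$, fact (F2) shows that $D$ is a descendant of $C$. Its ready information sets lie in $V(C)$ and are connected through $D\subseteq C$. One of them is a contact, because the path meets $\partial D$. Thus

$$\text{the ready information sets of $D$ lie in one segment and include a contact.} \tag{6}$$

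Every wire member is a contact or is contained in a front block of its strand. By (6), every segment therefore has a contact.

Define a request for $C$ as follows. Let $Y_0$ consist of the contacts outside $V(C)$. Let $Y_1,Y_2,\dots$ be the collections of contacts of the individual segments. The request has an *original solution* in $(\sigma_C,C)$. It consists of the segments and the configuration $\rho_C^0\subseteq x$ obtained by adding to $\sigma_C$ the actions of $\rho_S$ at members of $V(C)$. In particular, all forced actions belong to $x$.

The requests from the small samples together form a hint for $C$. Suppose $C$ is broken. If this hint forced all actions of $\tau_C\setminus\sigma_C$, it would be useful by (5), contradicting stability. So there is a heavy $I_C\in V(C)$, fixed by $\rho_S$, whose action is forced by none of these requests.

Each $I_C$ is served by more than half of the samples. Hence one sample serves $I_C$ for more than half of the broken blocks. Fix that sample, and let $\mathcal B$ be the set of those blocks. Then

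$$|\mathcal B|>|\mathcal A|/4\ge p. \tag{7}$$

For each $C\in\mathcal B$, choose a second solution of this sample's request whose configuration $\rho_C^1$ omits the action of $\rho_S$ at $I_C$. We call its connected collections the *alternative segments*.

**Step 6: the board.** For $C\in\mathcal B$, put $\kappa_C=\rho_C^0\cap\rho_C^1$. The information set $I_C$ is active and is not fixed by $\kappa_C\subseteq x$, so it is $\kappa_C$-open. Let $W_C$ consist of the open information sets of the $\kappa_C$-component of $C$ that contains $I_C$. The collections $W_C\subseteq V(C)$ are connected and, by (F2), pairwise disjoint. They have three further properties.

*(a) Every predecessor of a member of $W_C$ is in $W_C$ or is fixed by $\kappa_C$ in agreement with that member's memory.* This follows from the definition.

*(b) A segment and its alternative are either both inside $W_C$ or both disjoint from it.* Both consist of $\kappa_C$-open information sets, both are connected through $C$, and they share a contact.

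*(c) If $I\notin W_C$ is fixed by $\rho_S$ or lies on a wire, then $I$ has no predecessor in $W_C$.* Note that $I$ is active. Suppose $J\prec I$ with $J\in W_C$. There are three cases.

- Suppose $I\in V(C)$. Since $J$ is not fixed by $\kappa_C$, neither is $I$. So $I$ is $\kappa_C$-open and shares a leaf of $C$ with $J$. This gives $I\in W_C$, a contradiction.
- Suppose $I\notin V(C)$ is fixed by $\rho_S$. By (F1), it remains fixed when $C$ and its descendants are removed from $S$. But $J$ is open in that configuration, which is impossible.
- Suppose $I\notin V(C)$ lies on a wire. A front block of its strand containing $I$ would contain $J$, and (6) would give $I\in V(C)$. So $I$ is a contact and belongs to $Y_0$. Both solutions then fix $J$ as in $\mathrm{mem}(I)$, contradicting $J\in W_C$.

For $z\in\{0,1\}^{\mathcal B}$, start from the wiring $(\rho_S;U_1,\dots,U_p)$. In each $W_C$ with $z_C=1$, replace the fixed actions by those of $\rho_C^1$, and replace the segments by their alternatives.

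By (a) and (c), the result is a configuration under which all wire members are ready. By (b), the wires remain disjoint.

They also remain connected. An original wire is connected through the leaves of its strand. An adjacency given by a leaf of $Z$ joins two contacts. By (6), an adjacency given by a front block either stays within one segment or has both ends outside every $V(C)$ with $C\in\mathcal B$. Replacing a segment by a connected collection that includes its contacts therefore preserves connectivity.

The intersection of the two extreme configurations consists of the actions of $\rho_S$ outside the collections $W_C$. So (a) gives condition 1 of Definition 5. Condition 2 holds by construction. Every wire has a contact, and contacts are pins, so condition 3 holds. We have obtained a board.

Finally, the sample serves $I_C$. So at least $20(k+1)$ wires come from strands that include a front block $D$ containing $I_C$. Such a block is a subset of $C$ and is $\kappa_C$-connected. Its ready information sets therefore lie in $W_C$, and by (6) they include a pin.

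Every switch thus has degree at least $20(k+1)$. By (7), the graph of the board has at most $2|\mathcal B|$ vertices, and it has at least $20(k+1)|\mathcal B|$ edges. A graph of treewidth at most $k$ has at most $k$ times as many edges as vertices. This contradicts $\mathrm{sw}(\mathcal T)\le k$. ∎

### B.3 Proof of Proposition 10

A component can be named by one of its leaves. Since $k,h,K,r\le q$, the guesses made outside recursive calls take at most $A=q^{O(1)}$ bits. Let $N(m,w)$ be the largest total number of bits guessed on at most $m$ leaves. It is zero when $m\le w$, and otherwise

$$N(m,w)\le Lh\,N(m,Ru)+K\,N(m/L,u)+A .$$

We prove by induction that $N(m,w)\le3A(mn/w)^\alpha$. Since $u\ge w/K$ and $w<m\le n$, the three terms on the right are at most the following fractions of this bound:

$$Lh(K/R)^\alpha=\tfrac13,\qquad K^{1+\alpha}L^{-\alpha}\le\tfrac13,\qquad\tfrac13 .$$

So a run guesses at most $N^*=3An^{2\alpha}$ bits.

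The parameters satisfy $K=O(h^5n^{1/d}\Lambda^{d+1})$ and $A\le K^{c_2/\alpha^2}$, for an absolute constant $c_2$. Choosing $d\ge c_2/\alpha^3$ gives $N^*\le c(k+1)^ch^cn^{3\alpha}$. ∎

### B.4 Proof of Theorem 11

**The simulation.** Call a local extension in $E$ *complete* if it leaves no open information set in $E$. Define a perfect information tree $\mathrm{Tree}(\rho,E)$ recursively.

- If $|E|\ge2$, the player chooses an output $\rho'$ of $\mathrm{Split}(\rho,E,1)$, whose cut is empty by Step 5. Chance chooses a $\rho'$-component $C$ of $E$. Play continues in $\mathrm{Tree}(\rho',C)$.
- If $E=\{t\}$, the player chooses a complete local extension, and play ends. By Lemma 8(b), this extension is determined by at most $k+1$ actions.

The recursion has at most $h$ levels, so the tree has size $2^{O(hN^*)}$.

A pure strategy in this tree reaches exactly one terminal node for each $t\in E$. By locality, the union of the configurations at these nodes is a complete local extension of $\rho$. Conversely, every complete local extension arises in this way: extend it to a pure strategy $x$, and apply Proposition 9 at every step.

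Take $\rho=\emptyset$ and let $E$ be the set of all leaves. Map a terminal node for $t$ to the unit vector of $t$ if its configuration includes $\mathrm{hist}(t)$, and to zero otherwise. For any $x$ extending that configuration, this inclusion is equivalent to $\mathrm{hist}(t)\subseteq x$. Indeed, if $\mathrm{hist}(t)\subseteq x$, then all information sets of $t$ are active, and they are fixed because none is open. The map therefore makes the tree a simulation of $\mathcal T$.

**Computing forced actions.** It remains to decide whether a request in $(\rho,C)$ has a solution, and whether it has one omitting a given action. We do this recursively, using $|C|\le m/L$.

The definitions and proofs behind $\mathrm{Tree}$ use only the action sets, the memories, and which leaves contain which information sets. We may therefore *pad* these data by adding actions that belong to no memory. Give each information set a *blank* action and *label* actions $(j,J,e)$, where $J$ is an information set, $1\le j\le n$ and $0\le e\le n$. Actions still have names of $O(\log n)$ bits.

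Padding does not increase switch-width. Given a padded board, delete the new actions from all its configurations. Wire members remain ready, and switch members remain open. A fixed predecessor of a switch member was fixed by a remembered action, so it remains fixed. The result is a board with the same graph. Similarly, newly added padding actions can be deleted from any solution, so padding does not change which actions are forced.

A request has a solution exactly when there is a complete padded local extension in $C$ satisfying the following conditions on the members of $V_\rho(C)$.

1. The actions required by $Y_0$ are played.
2. Each member of $Y_j$, for $j\ge1$, belongs to $V_\rho(C)$ and plays a label $(j,\cdot,\cdot)$.
3. Only a designated member of $Y_j$ may play a label $(j,\cdot,0)$.
4. If $I$ plays $(j,J,e)$ with $e>0$, then $J\in V_\rho(C)$ shares a leaf of $C$ with $I$ and plays $(j,\cdot,e-1)$.

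Given a solution, label each $U_j$ along a spanning tree, and play blank at all other ready members of $V_\rho(C)$. Conversely, delete the newly added padding actions, and let $U_j$ consist of the information sets that played a label with index $j$. Both directions preserve the omission of any given original action.

Each condition, including such an omission, can be checked separately at the leaves of $C$. The question is therefore decided by backward induction on the padded $\mathrm{Tree}(\rho,C)$.

**Running time.** Listing all runs of one call of $\mathrm{Split}$ takes $2^{O(hN^*)}$ steps and recursive listings, including those needed to build the trees above. Each recursive listing either divides the number of leaves by at least two, or at least doubles the threshold without increasing the number of leaves. The nesting depth is thus $O(h^2)$, and the total time is $2^{O(h^3N^*)}$. Since $\varepsilon=4\alpha$, Proposition 10 gives the stated bound. ∎

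### B.5 Proof of Corollary 12

Assume condition 1 and fix $\varepsilon>0$. Let $c$ be the constant of Theorem 11 for $\varepsilon/2$. All but finitely many structures of $\mathcal C$ have switch-width at most $k=\lceil n^{\varepsilon/(2c)}\rceil$. Theorem 11 then gives a simulation in time $2^{O(n^\varepsilon)}$, and backward induction solves it. This proves conditions 2 and 5.

Condition 2 implies condition 3. Condition 3 implies condition 4, as in the proof of Theorem 7(a).

If condition 1 fails, then for some $\zeta>0$ infinitely many structures of $\mathcal C$ have switch-width at least $n^\zeta$. By Theorem 7(a), condition 4 fails.

For these structures, Theorem 7(b) and the NP-hardness of planar independent set give polynomial-size circuits reducing 3SAT on inputs of length $N=n^{\Omega(1)}$ to games on the structure. Condition 5 would then give, for every $\eta>0$, circuits of size less than $2^{N^\eta}$ for infinitely many $N$. This contradicts (H). ∎

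## C Extension to two-player games

**Proof of Corollary 13.** The expected payoff is bilinear in the realization vectors of the two players. In (a), the behavioral strategies of $\mathsf{Max}$ are described by the sequence form. Since $\mathsf{Min}$ is not absentminded, she always has a pure best response. So in both cases the value is the maxmin of a bilinear function over $P(\mathcal T_{\mathsf{Max}})\times P(\mathcal T_{\mathsf{Min}})$.

Theorem 11 and the sequence form give extended formulations of both polytopes within the stated time. Dualizing the inner minimization yields a single linear program of size polynomial in these formulations. ∎
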